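# On the Accuracy of Memory-Based Methods from Variation at a Single Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cybenko, Saarinen, Gray, Wu and Khrabrov proposed to guarantee the accuracy of nearest neighbor estimates, at all large sample sizes, through the average variation $V$ of the target function over balls of one fixed probability. We show that their theorem is false as stated, even on the line, and we prove the optimal theorem of this kind. The probability of an error of size $\alpha$ is of order at most $\sqrt{V/\alpha}$ in one and two dimensions. In higher dimensions it is of order at most $\sqrt{(H/\log H)V/\alpha}$, where $H$ is an entropy of the input distribution. In every dimension these are the exact worst-case orders. The bounds are uniform in the sample size and need no variance hypothesis, continuity or lower bound on the density. They hold for all admissible numbers of neighbors at once, so they also cover adaptive and weighted rules.

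## 1. Introduction

A memory-based method predicts the value of a function at a query by averaging stored values nearby. It should succeed when the function varies little where the data lie. Cybenko, Saarinen, Gray, Wu and Khrabrov [1] measured this by one number $V$, the average variation of the function over balls of a fixed probability $\rho$. Their main theorem asserts that if $V$ and a companion variance are small, then the $k$-nearest neighbor estimate is probably accurate for every sufficiently large sample size $N$.

A hypothesis at a single scale is attractive because a pilot sample can test it. But the $k$ nearest neighbors fill a ball of probability about $k/N$, which may be far smaller than $\rho$. The hypothesis says nothing directly about such balls.

Other analyses do not bridge this gap. Stone's consistency theorem [2] gives no rate. Kpotufe [3] assumes a Lipschitz target and a locally regular measure. Chaudhuri and Dasgupta [4], whose work is closest to [1], use balls of given probability but impose their conditions at all smaller radii as well. Average smoothness [5, 6] averages a pointwise slope that is itself a supremum over all scales. Györfi, Pestov, Walk and Weiss [7] describe neighbor selection through balls of fixed probability, at probabilities of order $k/N$. To our knowledge, the only bound available from $V$ alone is an elementary one that grows linearly with $N$.

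In this paper we determine, up to factors depending on the dimension, what $V$ implies uniformly in $N$. The failure probability is governed by $\sqrt V$. From dimension three on, an entropy of the input distribution must enter, and we find its exact contribution. This requires a smaller $V$ than [1] claims, and unavoidably so. In other respects the new theorem is stronger: the variance hypothesis disappears, the sample size needed for confidence $1-\delta$ grows like $\log(1/\delta)$ instead of $1/\delta$, and one event covers all values of $k$. It also limits how much additional data can hurt the nearest neighbor rule, whose error is known not to be monotone in the sample size [8, 9].

Section 2 fixes notation. Section 3 constructs the examples that give the lower bounds, and Section 4 applies them to the theorem of [1]. Section 5 contains the main theorem and its proof. Section 6 discusses consequences and open questions.

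## 2. Background

Let $|\cdot|$ be a norm on $\mathbf R^d$ and $B(x,r)$ the closed ball of radius $r$. Let $\mu$ be a Borel probability measure with support $D$. We assume throughout that every sphere centered in $D$, including those of radius zero, has probability zero. This holds whenever $\mu$ has a density. It rules out distance ties and ensures that balls of any prescribed probability exist.

Fix $0<\rho<1$. For $x\in D$, let $R(x)$ be the least radius for which $B_x=B(x,R(x))$ has probability $\rho$. The function $R$ is positive and 1-Lipschitz and tends to infinity with $|x|$. It therefore attains its minimum on every nonempty closed subset of $D$. For a real Borel function $f$, the variation of [1] is

$$V=V(f,\mu,\rho)=\frac1\rho\int_D\int_{B_x}|f(x)-f(y)|\,d\mu(y)\,d\mu(x).$$

The query $X$ and the sample $X_1,\dots,X_N$ are independent with law $\mu$, and probabilities refer to all of them. Let $X_{(j)}$ be the $j$th nearest sample point to $X$, and put

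$$f_k(X)=\frac1k\sum_{j\le k}f(X_{(j)}).$$

The number $M$ of sample points in $B_X$ is binomial with parameters $N$ and $\rho$. We will bound

$$\Delta_N=\max_{1\le k\le M}\ \frac1k\sum_{j\le k}|f(X)-f(X_{(j)})|,$$

which is taken to be zero if $M=0$. It dominates $|f(X)-f_k(X)|$ for every $k\le M$.

Let $K$ be a closed ball of radius $s$ with $\mu(K)\ge\rho$. Typically $K$ contains $D$. Define the entropy at resolution $\rho$ by

$$H=\sup\ \rho\sum_i\log^+\frac{\rho\,\mathrm{vol}(K)}{\mathrm{vol}(B_{c_i})},$$

where the supremum is over families of balls $B_{c_i}$, $c_i\in D$, with disjoint interiors. It is always finite, since $H\le d\log^+(s/\min R)$. If $\mu$ has a density $g$, then Jensen's inequality for $u\log^+u$ on each ball gives, for every $\rho$,

$$H\le \mathrm{Ent}(\mu):=\int\log^+\big(g\,\mathrm{vol}(K)\big)\,d\mu. \tag{1}$$

When $D\subset K$, the right side is within $1/e$ of the Kullback–Leibler divergence of $\mu$ from the uniform law on $K$. Finally, put

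$$\Phi(H)=\frac{H+3}{\log(H+3)}.$$

This function is increasing and is at least $\max\{e,\sqrt{H+3}\}$.

## 3. The Curses of Scale and Dimensionality

In this section the norm is Euclidean and $K$ is the unit ball. In the first example, certain queries have misleading nearest neighbors, although almost all of the ball $B_X$ carries the right value.

**Proposition 1** – *Let $\rho\le1/4$ and $k\ge1$. Let $m$ be a positive integer, with $m=1$ if $d\le2$, and suppose that $\lambda=N\rho/k\ge9m$. There are a law $\mu$ with a density on $K$ and a $\{0,1\}$-valued $f$ such that*

$$V\le\frac{m}{4\lambda^2},\qquad \mathrm{Ent}(\mu)\le A_d\,m\log(m+1),$$

$$\mathrm{Prob}\{M\ge k,\ |f(X)-f_k(X)|\ge1/2\}\ge\frac m{128\lambda}.$$

*Here $A_d$ depends only on $d$.*

**Proof** – We first find distinct points $p_0,p_1,x_1,\dots,x_m,y_1,\dots,y_m$, with integer coordinates and norms at most some $T$, such that:

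- (i) among the other points, $y_i$ is strictly the nearest to $x_i$;
- (ii) $x_i$ is strictly closer to $p_0$ than to $p_1$ or to any $y_j$ with $j\ne i$;
- (iii) $y_j$ is strictly closer to $p_1$ than to $p_0$ or to any $x_i$.

For $d\le2$, take $p_0=-8$, $x_1=-2$, $y_1=2$, $p_1=5$ on an axis, and $T=8$.

For $d\ge3$, work in the first three coordinates. Put $L=20m^2$, $T=2L^{2m}$, $p_0=(1,0,2)=-p_1$, and

$$x_i=L^{2i}\Big(1,\frac im,\frac{i^2}{m^2}\Big),\qquad y_j=L^{2j-1}\Big(\frac{1-2j^2}{m^2},\frac{4j}m,-2\Big).$$

Then $L^{2i}\le|x_i|\le\sqrt3L^{2i}$, $\ 2L^{2j-1}\le|y_j|\le5L^{2j-1}$, and

$$x_i\cdot y_j=L^{2i+2j-1}m^{-2}\big(1-2(i-j)^2\big).$$

The score $S_p(z)=2p\cdot z-|z|^2$ is larger when $z$ is closer to $p$.

For $p=x_i$, the score of $y_i$ is at least $15L^{4i-2}$. The scores of $p_0$ and of the $x_j$ with $j<i$ are at most $6L^{4i-2}$, and that of $p_0$ is positive. All the remaining points have negative score, because either $p\cdot z<0$ or $|z|>2|p|$. This proves (i) and (ii).

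For $p=y_j$, the score of $p_1$ is at least $6L-5>0$. The scores of $p_0$ and of every $x_i$ are negative, for the same two reasons. This proves (iii).

Replace each point by a ball of radius $r_0=1/(20T)$, which we call a blob. Unequal squared distances between the points differ by at least 1, so unequal distances differ by at least $1/(4T)>4r_0$. Thus (i)–(iii) hold for arbitrary points of the blobs. Also, every point of a blob is closer to all of that blob than to any other blob.

Place $n=\lfloor1/(4\rho)\rfloor\ge1/(8\rho)$ translates of this configuration on a cubical grid of spacing $10T$. Distances within a copy are then smaller than distances between copies. Give each copy mass $1/n$, spread uniformly within blobs, as follows. Each $x$-blob receives $\tau=k/(8N)$, each $y$-blob receives $\tau'=8k/N$, and the two $p$-blobs share the rest equally. Since $m(\tau+\tau')<\rho$, each $p$-blob has mass greater than $\rho$. Let $f=1$ on the $y$-blobs and the $p_1$-blobs, and $f=0$ elsewhere.

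The pairs $x\in D$, $y\in D\cap B_x$ with $f(x)\ne f(y)$ are exactly those with $x$ in an $x_i$-blob and $y$ in the matching $y_i$-blob. Hence $V=nm\tau\tau'/\rho\le m/(4\lambda^2)$.

Suppose that $X$ lies in an $x_i$-blob. By Markov's inequality, that blob holds at least $k/2$ sample points with probability at most $1/4$. By Chebyshev's inequality, the matching $y_i$-blob holds fewer than $k$ with probability at most $8/(49k)<1/4$. If neither happens, then $M\ge k$ and $f_k(X)>1/2$, while $f(X)=0$. The probability in the statement is therefore at least $nm\tau/2\ge m/(128\lambda)$.

The support lies in a ball of radius $s=12\sqrt d\,Tn^{1/d}$. Relative to the uniform law on that ball, the density is at most $n^{-1}(s/r_0)^d=(240\sqrt d\,T^2)^d$. Rescaling this ball to $K$ gives the entropy bound and changes nothing else. □

The second example shows that constants exponential in $d$ are needed even when the entropy is small.

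**Proposition 2** – *Fix $\rho$ and $k$. As $d\to\infty$, there are $\mu$ on $K$, $f$ and $N$ with $V\le4(0.97)^d/\rho$, $\mathrm{Ent}(\mu)\to0$ and*

$$\mathrm{Prob}\{M\ge k,\ |f(X)-f_k(X)|=1\}\to1.$$

**Proof** – Let $f$ be the indicator of $K_0=B(0,0.1)$, and let $\epsilon=0.97^d$. Let $\mu$ mix the uniform laws on $K$ and $K_0$ with weights $1-\epsilon$ and $\epsilon$. Since $\mu(K_0)\le2\epsilon$, we have $V\le4\epsilon/\rho$ and $\mathrm{Ent}(\mu)\le2\epsilon d\log10$.

For $x\in K$, the ball $B(x,|x|+0.1)$ contains $K_0$. Every $y\in K$ in this ball satisfies

$$|y-x/2|^2=\tfrac12|y|^2+\tfrac12|y-x|^2-\tfrac14|x|^2\le0.855.$$

The ball thus occupies a fraction at most $0.93^d$ of $K$. Take $N=\lceil0.95^{-d}\rceil$. With probability tending to one, no sample point from the first component lies in $B(X,|X|+0.1)$, at least $k$ sample points come from the second component, $X\notin K_0$, and $M\ge k$. Then $f_k(X)=1$ and $f(X)=0$. □

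## 4. The Theorem of Cybenko, Saarinen, Gray, Wu and Khrabrov

Let $W$ be the average over $x$ of the variance of $f$ on $B_x$. The main theorem of [1] asserts that $|f(X)-f_k(X)|<\alpha$ with probability at least $1-\delta$ whenever

$$V<\frac{\alpha\delta}8,\qquad W<\frac{\sqrt k\,\alpha\delta^{3/2}}{16},\qquad N\rho-2\sqrt{N\rho(1-\rho)/\delta}>k.$$

Its proof treats the $k$ nearest neighbors as independent draws from $\mu$ restricted to $B_X$. That describes $k$ sample points chosen at random from $B_X$, but not the $k$ closest ones.

The statement itself fails. Take $\alpha=1/2$ in Proposition 1, and note that $W\le V$ for binary $f$.

- On the line, take $k=1000$ and $\delta=1/(200\lambda)$. For large $\lambda$ all three hypotheses hold, but the failure probability is at least $1/(128\lambda)>\delta$.
- For $d\ge3$ and any $k$, take $9m\le\lambda\le10m$ and let $m\to\infty$. Then $V,W\to0$ and $N\to\infty$, but the failure probability remains at least $1/1280$. So in these dimensions no smaller thresholds on $V$ and $W$, chosen independently of $\mu$ and $N$, can repair the theorem.

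What does hold is the elementary bound

$$\mathrm{Prob}\{M\ge k,\ |f(X)-f_k(X)|\ge\alpha\}\le\frac{N\rho}k\cdot\frac V\alpha. \tag{2}$$

It follows from Markov's inequality, because the sum of $|f(X)-f(X_i)|$ over the $X_i\in B_X$ has mean $N\rho V$. It becomes vacuous as $N/k$ grows.

## 5. Analysis of Memory-Based Methods at a Single Scale

We now remove the dependence on $N$ and $k$.

**Theorem 1** – *Let $N\ge1$ and $\alpha>0$.*

*(a) For every norm on $\mathbf R^d$,*

$$\mathrm{Prob}\{\Delta_N\ge\alpha\}\le14\cdot11^d\sqrt{\frac{\Phi(H)\,V}\alpha}+\mu(\mathbf R^d\setminus K).$$

*(b) For the Euclidean norm and $d\le2$, with an absolute constant $C$,*

$$\mathrm{Prob}\{\Delta_N\ge\alpha\}\le C\sqrt{V/\alpha}.$$

**Outline of Proof** – We compare the values of $f$ at two close points by passing through their common neighbors at probability $\rho$, in the spirit of path comparison for Markov chains [10]. If the common neighbors have mass $t$, this costs a factor $\rho/t$. Step 1 reduces the theorem to bounding the mass of the queries for which common neighbors are scarce. Step 2 sorts the balls $B_x$ into a small number of almost nested families. It combines a variant of Stone's cones [2] with a greedy selection similar to the quorum clustering used by Har-Peled and Kumar [11]. Nesting helps except at queries whose neighbors are nearly equidistant, which we call unstable after Beyer et al. [12]. Step 3 controls these by the entropy. Step 4 uses an angular ordering instead, which is available only in the plane.

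**Proof** – We may assume $V<\infty$. Write $\mu^*$ for outer measure. Two elementary facts are used repeatedly.

*Covering.* By comparison of volumes, a ball of radius $r$ can be partitioned into at most $(1+4r/\epsilon)^d$ Borel sets of diameter at most $\epsilon$.

*Ordering.* Let $\varphi$ be a real function on a set $Q$. If $\mu^*\{z\in Q:\varphi(z)\le\varphi(x)\}\le c$ for every $x\in Q$, then $\mu^*(Q)\le c$. Indeed, $Q$ is a countable increasing union of such sets, and $\mu^*$ is continuous along increasing unions.

*Step 1: Common neighbors.* For $x,z\in D$, write $x\sim z$ if $z\in B_x$ or $x\in B_z$. Put $q(x,y)=\mu(B(x,|x-y|))$ and fix $t>0$. Call $x\in D$ *bad* if it has a *witness*, meaning a point $y\in D\cap B_x$ with

$$q(x,y)<t\qquad\text{and}\qquad\mu\{z:z\sim x,\ z\sim y\}<t.$$

Let $E_t$ be the set of bad points. We claim that

$$\mathrm{Prob}\{\Delta_N\ge\alpha\}\le\mu^*(E_t)+15\cdot3^d\,\frac{\rho V}{t\alpha}. \tag{3}$$

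Define $w(x)=\int_{z\sim x}|f(x)-f(z)|\,d\mu(z)$, so that $\int w\,d\mu\le2\rho V$. Suppose that $x$ is not bad, $y\in D\cap B_x$ and $q(x,y)<t$. Integrating the triangle inequality over the common neighbors gives

$$|f(x)-f(y)|\le\frac{w(x)+w(y)}t.$$

Consequently, when $X$ is not bad,

$$\Delta_N\le\frac{w(X)+w^*}t+Z, \tag{4}$$

where

$$w^*=\max_{k\le N}\frac1k\sum_{j\le k}w(X_{(j)}),\qquad Z=\sum_{j\le M}\frac{|f(X)-f(X_{(j)})|}j\,\mathbf 1\{q(X,X_{(j)})\ge t\}.$$

Given $X$ and $X_i$, the rank of $X_i$ is one plus a binomial variable with parameters $N-1$ and $q=q(X,X_i)$. Its reciprocal has mean $(1-(1-q)^N)/(Nq)\le1/(Nq)$. Summing over $i$ gives $\mathbf EZ\le\rho V/t$.

For $w^*$ we use Besicovitch's covering argument, which gives

$$\mathrm{Prob}\{w^*\ge a\}\le\frac{2\cdot3^d}a\int w\,d\mu\qquad(a>0). \tag{5}$$

Here are the details. Put $X_0=X$. Let $I$ be the set of $i\in\{0,\dots,N\}$ for which $w^*\ge a$ when $X_i$ is the query and the other points are the sample. Each $i\in I$ has a ball $B(X_i,s_i)$ containing $k_i\ge1$ other points, whose $w$-values sum to at least $ak_i$. Go through these balls by decreasing radius, and keep a ball if its center lies in no ball already kept.

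Suppose that $p$ lies in two kept balls, with $i$ kept before $j$. Put $u_i=(X_i-p)/s_i$ and $u_j=(X_j-p)/s_j$. Then

$$s_i<|X_i-X_j|\le s_i-s_j+s_j|u_i-u_j|,$$

so $|u_i-u_j|>1$. The unit ball contains at most $3^d$ points so separated, so $p$ lies in at most $3^d$ kept balls. The kept balls cover all $X_i$ with $i\in I$, and therefore

$$|I|\le\sum_{\text{kept}}2k_i\le\frac{2\cdot3^d}a\sum_{l=0}^Nw(X_l).$$

Taking expectations and using exchangeability proves (5).

If $X$ is not bad and $\Delta_N\ge\alpha$, one of the three terms in (4) is at least $\alpha/3$. By Markov's inequality and (5), this has probability at most $3(2+4\cdot3^d+1)\rho V/(t\alpha)$. This proves (3).

*Step 2: Almost nested balls.* Start with $D_1=D$. While $D_i$ is nonempty, let $c_i$ minimize $R$ on $D_i$, and put

$$r_i=R(c_i),\qquad G_i=\{x\in D_i:|x-c_i|<R(x)+r_i\},\qquad D_{i+1}=D_i\setminus G_i.$$

Each $D_i$ is closed. The balls $B_{c_i}$ have disjoint interiors, each of mass $\rho$. The process thus stops after $n\le1/\rho$ steps, and $G_1,\dots,G_n$ partition $D$. By construction and the Lipschitz property of $R$,

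$$r_i\le R(x)\quad\text{and}\quad\big|R(x)-|x-c_i|\big|\le r_i\qquad(x\in G_i). \tag{6}$$

Let $0<\kappa\le1$. For $x\in G_i$, the vector $u(x)=(x-c_i)/(R(x)+r_i)$ lies in the unit ball. Partition $G_i$ into at most $(1+8/\kappa)^d$ sets, on each of which the values of $u$ have diameter at most $\kappa/2$. Call these sets *$\kappa$-chains*. If $x,z$ lie in one $\kappa$-chain and $R(x)\le R(z)$, then

$$z-x=(R(z)-R(x))\,u(z)+(R(x)+r_i)(u(z)-u(x)),$$

and so

$$|z-x|\le R(z)-(1-\kappa)R(x). \tag{7}$$

*Step 3: Proof of (a).* Put $\kappa=\frac14(H+3)^{-1/(2d)}$. Call $x\in D$ *unstable* if $\mu(B(x,(1-\kappa)R(x)))<t$, and *stable* otherwise.

Let $x$ be stable and bad, with witness $y$. Since $q(x,y)<t$, we have $|x-y|<(1-\kappa)R(x)$. By (7), if $z$ is in the $\kappa$-chain of $x$ and $R(z)\ge R(x)$, then $B_z$ contains both $x$ and $y$. These $z$ therefore have mass less than $t$. Ordering by $-R$, we see that the stable bad points of one chain have outer measure at most $t$. All stable bad points together have outer measure at most

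$$(9/\kappa)^d\,t/\rho\le36^d\,\Phi(H)\,t/\rho. \tag{8}$$

Put $\sigma=s\rho^{1/d}$, and consider the unstable points with $R\le\sigma$. If $x,z$ lie in one $\frac12$-chain and $2\kappa R(z)\le R(x)\le R(z)$, then (7) gives

$$|z-x|\le R(z)-R(x)/2\le(1-\kappa)R(z).$$

Ordering by $R$, we see that the unstable points of one $\frac12$-chain with $R$ in an interval $[r,r/(2\kappa)]$ have mass at most $t$. Each $G_i$ has at most $17^d$ such chains. The values of $R$ between $r_i$ and $\sigma$ are covered by at most $1+\log^+(\sigma/r_i)/\log(1/(2\kappa))$ such intervals. The definition of $H$ gives $\sum_i\log^+(\sigma/r_i)\le H/(d\rho)$. The unstable points with $R\le\sigma$ thus have mass at most

$$17^d\Big(1+\frac H{d\log(1/(2\kappa))}\Big)\frac t\rho\le17^d\,(1+2\Phi(H))\,\frac t\rho. \tag{9}$$

Now consider the unstable points of $K$ with $R>\sigma$. Since $\mu(K)\ge\rho$, we have $R\le2s$ on $D\cap K$. For each $j\ge0$ with $2^j\sigma<2s$, partition $K$ into at most $10^d2^{-jd}/\rho$ sets of diameter at most $2^{j-1}\sigma$. If such a set contains an unstable $x$ with $2^j\sigma<R(x)\le2^{j+1}\sigma$, then it lies in $B(x,R(x)/2)$ and has mass less than $t$. Summing over $j$, these unstable points have mass at most $2\cdot10^d\,t/\rho$.

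Adding this to (8) and (9) gives

$$\mu^*(E_t)\le3\cdot36^d\,\Phi(H)\,t/\rho+\mu(\mathbf R^d\setminus K).$$

Insert this in (3) and take the infimum over $t>0$. The terms that depend on $t$ give $2\sqrt{45\cdot108^d\,\Phi(H)V/\alpha}$, which proves (a).

*Step 4: Proof of (b).* A measure on the line can be viewed as one on the plane, so let $d=2$. By (3) and optimization in $t$, it suffices to prove $\mu^*(E_t)\le Cnt$. Here and below $C$ denotes absolute constants.

First, every bad point $x$ satisfies

$$\mu(B(x,R(x)/3))<t. \tag{10}$$

Otherwise a witness $y$ would lie in this ball. Then $R(y)\ge2R(x)/3$, and the ball would lie in $B_x\cap B_y$, a contradiction. By covering, (10) implies that for all $p\in\mathbf R^2$ and $A,r>0$,

$$\mu^*\{x\in E_t\cap B(p,Ar):R(x)\ge r\}\le(1+12A)^2t. \tag{11}$$

For $x\in D$, let $J(x)=\{i:B_{c_i}\subset B(x,7R(x))\}$. If $y\in G_i\cap B_x$, then $i\in J(x)$, because (6) gives $|y-c_i|+r_i\le3R(y)\le6R(x)$. In particular $J(x)$ is nonempty. Let $\ell(x)$ be the diameter of $\bigcup_{i\in J(x)}B_{c_i}$. Call $x$ *remote* if $\ell(x)\le R(x)/20$.

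*Points that are not remote.* List the centers in farthest-first order [13], so that each maximizes the distance to the set of those already listed. Let $\zeta_i$ be this distance for $c_i$, with value $\infty$ for the first center listed. These distances are nonincreasing along the list. Hence, for every $r>0$, each center is at distance less than $r$ from a center with $\zeta_i\ge r$.

Suppose that $x$ is not remote, and write $R=R(x)$. Either some $i\in J(x)$ has $R/80<r_i\le7R$, or two centers indexed by $J(x)$ are more than $R/40$ apart. In the second case, there are two distinct centers within $8R$ of $x$ that have $\zeta_i\ge R/80$, and the one listed later has $\zeta_i\le16R$.

In either case there are an index $i$ and a finite $\xi\in\{r_i,\zeta_i\}$ with $|x-c_i|\le640\xi$ and $R(x)\ge\xi/16$. There are at most $2n$ pairs $(i,\xi)$. By (11), the bad points that are not remote have outer measure at most $Cnt$.

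*Grouping the remote points.* Let $x,x'$ be remote, with $R(x)\le R(x')$ and $J(x)\cap J(x')\ne\emptyset$. Say $x'\in G_i$. Every ball indexed by $J(x)$ lies within $\ell(x)+\ell(x')\le R(x')/10$ of $c_i$, and $|x'-c_i|\le2R(x')$. Hence $J(x)\subset J(x')$. The sets $J(x)$ of remote points are thus pairwise nested or disjoint, so there are at most $2n$ of them.

Fix one such set $J$, with corresponding diameter $\ell>0$, and move the origin to one of its centers. Then $|c_i|+r_i\le\ell$ for $i\in J$. By (6), every remote $x$ with $J(x)=J$ satisfies

$$\big|R(y)-|y|\big|\le\ell\quad\text{for all }y\in D\cap B_x,\qquad\text{and hence}\quad|x|\ge19\ell. \tag{12}$$

Divide the plane into 13 sectors at the origin, each of angle at most $1/2$. Let $Q$ be the set of bad remote points with $J(x)=J$ in one sector. It remains to prove that $\mu^*(Q)\le Ct$.

For $x,z\in Q$ with $|z|\le|x|$, we have

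$$|x-z|\le|x|-|z|/2\le R(x). \tag{13}$$

So any two points of $Q$ are related by $\sim$. Choose a witness $y_x$ for each $x\in Q$, and put $a_x=|x|-|x-y_x|$. By (13) and $q(x,y_x)<t$,

$$\mu^*\{z\in Q:2a_x\le|z|\le|x|\}<t. \tag{14}$$

If $a_x\le8\ell$, the condition $2a_x\le|z|$ is automatic. Ordering by the norm, the points with $a_x\le8\ell$ have outer measure at most $t$. We remove them from $Q$.

For the remaining points $|x-y_x|<|x|$, so the angle between $x$ and $y_x$ is $\pi/2-\theta_x$ with $0<\theta_x\le\pi/2$. Put $\gamma_x=\sin\theta_x$. Projecting $x-y_x$ on the direction of $x$, and expanding $|x-y_x|^2<|x|^2$, we obtain

$$8\ell\le a_x\le\gamma_x|y_x|\le|y_x|\le2\gamma_x|x|. \tag{15}$$

*The angular ordering.* By splitting $Q$ in two and reflecting, we may assume that $y_x$ is always counterclockwise from $x$ or in the same direction. Let $\beta(x)\in[0,1/2]$ be the polar angle of $x$, measured from the edge of the sector. Put

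$$\psi(x)=\beta(x)-\theta_x/2.$$

Fix $x\in Q$, write $y=y_x$, and let $z\in Q$ satisfy $\psi(z)\ge\psi(x)$. The cosine of the angle between $z$ and $y$ is

$$\gamma=\sin\big(\theta_x+\beta(z)-\beta(x)\big).$$

The argument lies between $(\theta_x+\theta_z)/2$ and $\pi/2+1/2$. Concavity of the sine gives $\gamma\ge\frac12\max\{\gamma_x,\gamma_z\}$. Applying (15) at $x$ and at $z$, we get

$$\gamma|y|\ge a_x/2\ge2\ell,\qquad\gamma|z|\ge2\ell.$$

If $|z|\ge4|x|$, then $\gamma|z|\ge2\gamma_x|x|\ge|y|$. Using (12),

$$|z-y|^2=|z|^2+|y|^2-2\gamma|z||y|\le|z|^2-\gamma|z||y|\le|z|^2-2\ell|z|\le R(z)^2.$$

If $|z|\le a_x/2$, then $\gamma|y|\ge|z|$, and the same computation with $y$ and $z$ exchanged gives $|z-y|\le R(y)$. In both cases $z\sim y$ and $z\sim x$. Since $y$ is a witness, these $z$ have outer measure less than $t$.

Every other $z$ belongs to the set in (14) or to one of the shells $a_x/2<|z|<2a_x$ and $|x|<|z|<4|x|$. Since $R(z)\ge|z|/2$ on $Q$, inequality (11) bounds the contribution of each shell by $Ct$. Therefore

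$$\mu^*\{z\in Q:\psi(z)\ge\psi(x)\}\le Ct\qquad\text{for every }x\in Q.$$

Ordering by $-\psi$ gives $\mu^*(Q)\le Ct$. □

The following consequence takes the place of the theorem of [1].

**Corollary 1** – *Let $D\subset K$, $\alpha>0$ and $0<\delta<1$. Suppose that*

$$V\le\frac{\alpha\delta^2}{784\cdot121^d\,\Phi(H)}\qquad\text{and}\qquad N\rho\ge2k+2\log(2/\delta).$$

*Then, with probability at least $1-\delta$,*

$$\Big|f(X)-\sum_{j\le k}\omega_jf(X_{(j)})\Big|<\alpha$$

*simultaneously for all weights $\omega_1\ge\dots\ge\omega_k\ge0$ with sum one. For the Euclidean norm and $d\le2$, the condition on $V$ can be replaced by $V\le c\,\alpha\delta^2$ with an absolute $c>0$, and $D$ may be unbounded.*

**Proof** – Theorem 1 gives $\mathrm{Prob}\{\Delta_N\ge\alpha\}\le\delta/2$. Chernoff's bound gives

$$\mathrm{Prob}\{M<k\}\le e^{-(N\rho-k)^2/(2N\rho)}\le e^{k-N\rho/2}\le\delta/2.$$

Each of the weighted averages is a convex combination of $f_1(X),\dots,f_k(X)$. □

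Theorem 1 is optimal jointly in the variation and the entropy, even for a single $k$. Use the Euclidean norm, let $K$ be the unit ball, and fix $\rho\le1/4$, $k$ and $\alpha$. Let $F(v,h)$ be the supremum of

$$\mathrm{Prob}\{M\ge k,\ |f(X)-f_k(X)|\ge\alpha\}$$

over all $N\ge k$, all laws with a density on $K$ and $\mathrm{Ent}(\mu)\le h$, and all $f$ with $V\le\alpha v$.

**Theorem 2** – *For $v>0$ and $h\ge A_d$, up to factors depending only on $d$,*

$$F(v,h)\asymp\begin{cases}\min\{1,\sqrt v\},&d\le2,\\ \min\{1,\sqrt{v\,\Phi(h)}\},&d\ge3.\end{cases}$$

*Moreover, any constant that can replace $14\cdot11^d$ in Theorem 1(a) is at least $1.01^d$ for large $d$.*

**Proof** – The upper bounds follow from Theorem 1 and (1).

For the lower bounds, rescale $f$ so that $\alpha=1/2$. If $d\le2$, take $m=1$. Otherwise take the largest $m$ with $A_dm\log(m+1)\le h$, so that $m\ge c_d\Phi(h)$ for some $c_d>0$. Put $\lambda_0=\max\{9m,\sqrt{m/v}\}$ and choose $N$ with $\lambda_0\le N\rho/k\le2\lambda_0$. The example of Proposition 1 then has $V\le\alpha v$, and so

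$$F(v,h)\ge\frac m{256\lambda_0}=\frac1{256}\min\{1/9,\sqrt{mv}\}.$$

The last assertion follows from Proposition 2, since $0.97^{-1/2}>1.01$. □

## 6. Discussion

The authors of [1] asked whether their analysis extends to other memory-based methods. The weights in Corollary 1 may depend on the query, the sample and the observed values. It therefore covers any data-driven choice of at most $k$ nearest neighbors, and any normalized decreasing radial kernel truncated to them.

Theorem 1 also constrains learning curves. Let $f$ be $\{0,1\}$-valued, and let

$$\mathrm{err}_n=\iint n(1-q(x,y))^{n-1}|f(x)-f(y)|\,d\mu(y)\,d\mu(x)$$

be the error probability of the nearest neighbor rule with $n\ge2$ samples. Take $\rho=1/n$. Since $(1-1/n)^{n-1}\ge1/e$, we have $V\le e\cdot\mathrm{err}_n$. For $y\notin B_x$ we have $q\ge1/n$, and then $N(1-q)^{N-1}$ is nonincreasing for $N\ge n$. Thus $\mathrm{err}_N\le\mathrm{err}_n+\mathrm{Prob}\{\Delta_N\ge1\}$. For a law with a density on $K$, it follows that

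$$\sup_{N\ge n}\mathrm{err}_N\le24\cdot11^d\sqrt{\Phi(\mathrm{Ent}(\mu))\,\mathrm{err}_n}.$$

In the Euclidean plane the bound is $C\sqrt{\mathrm{err}_n}$, with no entropy. No such distribution-free statement holds in $\mathbf R^3$. Indeed, take $k=1$, $\rho=1/4$ and $N=36m$ in Proposition 1. Then $\mathrm{err}_N\ge1/1152$, while (2) gives $\mathrm{err}_n\le nV/4+(3/4)^n\to0$ for $n=\lceil\sqrt m\rceil$.

The linear dependence on $V$ claimed in [1] does hold for regular measures. Suppose that $\mu(B(x,R(x)/3))\ge\eta\rho$ for all $x\in D$. The proof of (10) works for every norm and dimension, so there are no bad points when $t=\eta\rho$. Then (3) gives $\mathrm{Prob}\{\Delta_N\ge\alpha\}\le15\cdot3^dV/(\eta\alpha)$.

Two questions remain open. The best base of the exponential in Theorem 1(a) lies between $1.01$ and $11$, and we have not determined it. Also, Theorem 2 concerns the worst sample size. We do not know the worst-case failure probability when $N$ is prescribed along with the variation and the entropy.
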